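\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\ADF}{\text{SV-ADF}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Do Winners Look Like Bubbles?\\ A Phase Transition and Selection-Robust Date-Stamping under Exogenous Stochastic Volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bubble tests are applied to the stocks that have risen most, but their theory treats the stock as chosen in advance. We study the top firms among $N$ independent martingales with Gaussian shocks. Log-variance is an exogenous stationary Gaussian process with variance $v$ and a regular, integrable correlation function, and the sample spans $T$ correlation times. As $N,T\to\infty$ there is a sharp transition at $\log N=(\log T)^2/(2v)$. Below it, the winners rise along straight lines. Above it, if prices are sampled finely enough, each winner makes essentially its whole gain in one episode, with a uniformly distributed date and a deterministic shape. For autoregressive log-variance the shape is logistic: mildly explosive growth, then a plateau. With slowly diverging thresholds, the volatility-robust SV-ADF procedure of Sarkar and Wells then reports a sustained bubble in each winner with limiting probability at least $1-r_0$, where $r_0$ is the start-up fraction, although no firm has one. We also give a remedy for symmetric shocks and arbitrary exogenous volatility. Multiplying the evidence for a bubble by the sign-flip $p$-value of the total gain controls false discoveries in finite samples, whatever the number of rival firms, and this discount is optimal up to a squared logarithm. The corrected procedure detects and consistently dates an upward mildly explosive bubble when the variance and its inverse have subpolynomial means. For some variance paths that grow at the rate of the price, no selection-valid test has nontrivial asymptotic power.
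\end{abstract}

\section{Introduction}

The debate over an AI bubble concerns a handful of firms, and these firms are discussed because their prices went up. The same was true of railways, radio and the internet. An econometrician who tests such a price for exuberance is studying the most successful of many paths. This raises a basic question: what does the most successful path look like when there is no bubble?

The standard tools are the recursive right-tailed unit root tests of \citet{PWY} and \citet{PSY}. They have been adapted to time-varying volatility by the wild bootstrap \citep{HLST}, by signs \citep{HLZ} and by devolatilization \citep{BYZ}. \citet{SW26} propose the SV-ADF procedure for highly persistent stochastic volatility, building on \citet{SW25}. In their model a bubble is a stretch of mildly explosive growth after which the price stays at its new level. They show that false alarms vanish asymptotically, and they report exuberance in several AI-exposed stocks. \citet{Chen} argue that technology-driven fundamentals can also trigger such tests.

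All of these results concern a series fixed in advance. The twelve firms of \citet{SW26}, however, are sector leaders by market capitalization in March 2026, at the end of the sample. It has long been known that conditioning on a peak or on survival creates patterns in random walks \citep{Ross,BGR,FS}. With constant volatility, conditioning on a large terminal value adds only a linear trend. We show that persistent volatility changes this completely. The likeliest way to win can be a single swell in volatility, during which the price follows the boom and plateau that the test was built to find.

\subsection{Our Contributions}

First, we locate the transition between these two ways of winning, for independent firms with exogenous lognormal volatility (Theorem~\ref{thm:main}). Above the transition we obtain the winner's gain, the date of its rise, and its entire normalized path. The path solves a variational problem and is logistic for AR(1) log-variance. Every firm satisfies the volatility conditions of \citet{SW26}, yet their procedure finds bubbles in the winners (Corollary~\ref{cor:adf}).

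The closest mathematical work that we know is \citet{LX}. They describe a twice differentiable Gaussian field on a fixed domain, given that its exponential integral is large, and they pose the nondifferentiable case as a problem for future study. Log-volatility models are typically nondifferentiable, and here the domain grows, so that one excursion competes with the bulk of the sample. We obtain the limiting profile for every roughness index in one dimension, though not their total variation approximation. The competition is a dependent analogue of the big-jump transition for heavy-tailed sums \citep{DDS}.

Second, we determine how much evidence survives selection, under symmetric shocks and unrestricted exogenous volatility (Theorem~\ref{thm:price}). We use the conditional notion of validity of \citet{FST}; see also \citet{AKM}. Our correction resembles the ratio of $p$-values in \citet{Sood}, where the selection rule is known. Here the cutoff is unknown, and we prove a nearly matching converse.

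Finally, we give a corrected procedure that still dates true bubbles consistently under a moment condition on volatility (Theorem~\ref{thm:dating}). Some restriction on volatility is necessary for this (Theorem~\ref{thm:impossible}).

Section~\ref{sec:market} describes the market, Section~\ref{sec:spurious} the winners, and Section~\ref{sec:inference} the corrected inference. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\subsection{Mathematical Notations}

Limits are taken as the sample size $n\to\infty$, and dependence on $n$ is usually suppressed. We write $\pto$ and $\Rightarrow$ for convergence in probability and in law, $\bar\Phi$ for the standard normal upper tail, and $\Delta X_t=X_t-X_{t-1}$. Intervals of dates contain only integers, and $|J|$ is the number of dates in $J$. The positive constants $C$ and $c'$ may change from line to line and do not depend on $n$.

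\section{Price Dynamics in a Market without Bubbles}\label{sec:market}

Let $X_t$ be a firm's price, or log price, measured from its initial value. The market consists of $N$ independent copies of the martingale
\begin{equation}\label{eq:null}
X_t=X_{t-1}+\sigma_t\varepsilon_t,\qquad X_0=0,\qquad \varepsilon_t\stackrel{\mathrm{i.i.d.}}{\sim}\mathcal N(0,1),\qquad t=1,\dots,n.
\end{equation}
For a fixed $K$, the \emph{winners} are the $K$ firms with the largest $X_n$.

\begin{assumption}\label{ass:vol}
The log-variance $h_t=\log\sigma_t^2$, $t\in\mathbb Z$, is a centered Gaussian process, independent of $(\varepsilon_t)$, with
\[
\operatorname{Cov}(h_s,h_t)=v\,\rho(|s-t|/m),\qquad m\to\infty,\qquad T:=n/m\to\infty .
\]
The constant $v>0$ and the function $\rho:[0,\infty)\to[0,1]$ are fixed. The function $\rho$ is nonincreasing and integrable, and $1-\rho(x)\sim x^\gamma$ as $x\downarrow0$ for some $\gamma\in(0,2]$.
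\end{assumption}

The leading example is $h_t=\phi_nh_{t-1}+\eta_t$ with $\phi_n=e^{-1/m}\to1$ and stationary variance $v$. It has $\rho(x)=e^{-x}$ and $\gamma=1$. Values $\gamma<1$ give rough volatility \citep{GJR}.

Write $V_t=\sum_{j=1}^t\sigma_j^2$. For a firm fixed in advance, $\E\sigma_t^2=e^{v/2}$ is constant and $\max_{t\le n}|V_t/(ne^{v/2})-t/n|\pto0$ (Appendix~\ref{app:sub}). Both conditions that \citet[Assumptions 1 and 2]{SW26} place on the volatility process therefore hold.

Three quantities govern the winners:
\[
\Gamma_n=\frac{2v\log N}{(\log T)^2},\qquad H=\sqrt{2v\log(NT)},\qquad \theta=\frac{H^{1/\gamma}}{m}.
\]
The market contains about $NT$ volatility cycles, and $H$ is roughly the highest log-variance among them. That cycle outweighs the firm's other $T$ cycles when $H$ exceeds $\log T$, which to first order means $\Gamma_n>1$. The rate $\theta$ will be the speed of the resulting rise.

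\section{Spurious Bubbles under Stochastic Volatility}\label{sec:spurious}

For a probability density $f$ on $\mathbb R$ with finite absolute moment of order $\gamma$, let
\[
\FF(f)=\tfrac12G(f)-S(f),\qquad G(f)=\iint|x-y|^\gamma f(x)f(y)\,dx\,dy,\qquad S(f)=-\int f\log f .
\]

\begin{lemma}\label{lem:profile}
The functional $\FF$ has a finite minimum $\FF_*$, attained by exactly one density with median zero. Its distribution function $\Lambda_\gamma$ is strictly increasing. If $f_k$ have median zero and $\FF(f_k)\to\FF_*$, then their distribution functions converge uniformly to $\Lambda_\gamma$. For $\gamma=1$,
\[
\Lambda_1(x)=\frac1{1+e^{-x}},\qquad \FF_*=-1 .
\]
\end{lemma}

Functionals of this type are familiar from models of interacting gases \citep{McCann}, and the maximum entropy property of the logistic law is known \citep{Hosking}. The next theorem shows that they determine the price path of a winner. Let $\tau^*=\min\{t:V_t\ge V_n/2\}$ be the date by which a firm has accumulated half its variance.

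\begin{theorem}\label{thm:main}
Let Model~\eqref{eq:null} and Assumption~\ref{ass:vol} hold, with $N\to\infty$.
\begin{enumerate}
\item If $\limsup\Gamma_n<1$, then each winner satisfies
\[
\max_{t\le n}\Bigl|\frac{X_t}{X_n}-\frac tn\Bigr|\pto0 .
\]
\item If $\liminf\Gamma_n>1$ and $\theta\to0$, then each winner satisfies
\[
\max_{t\le n}\Bigl|\frac{X_t}{X_n}-\Lambda_\gamma\bigl(\theta(t-\tau^*)\bigr)\Bigr|\pto0,
\qquad
\frac{X_n}{a_n}\pto1,\qquad a_n^2:=\frac{2H}{v\theta}\,e^{H-1-\FF_*}.
\]
The values of $\tau^*/n$ for the $K$ winners converge jointly to independent uniform variables on $(0,1)$.
\end{enumerate}
\end{theorem}

The condition $\theta\to0$ says that the rise spans many observations. With AR(1) log-variance, the limiting path solves $\dot x=\theta x(1-x)$. While $x$ is small it grows geometrically, with the mildly explosive root
\[
1+\theta,\qquad \theta\sim(1-\phi_n)\sqrt{2v\log(NT)} .
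\]
It then levels off without falling back. This is the pattern of the bubble model of \citet{SW26}, compressed into $o(n)$ periods. Its apparent strength is set by the persistence and dispersion of volatility and by the size of the market.

We now apply their recommended statistic, $\ADF_\tau=\tau(\widehat\delta(\tau)-1)$. Here $\widehat\delta(\tau)$ is the least squares slope of $X_t$ on a constant and $X_{t-1}$ over $t\le\tau$. An alarm is raised when $\ADF_\tau>cv_n$ for some $\tau\ge r_0n$.

\begin{corollary}\label{cor:adf}
Fix $r_0\in(0,1)$. In case 1 of Theorem~\ref{thm:main}, each winner has $\max_{r_0n\le\tau\le n}|\ADF_\tau|\pto0$. In case 2, let $cv_n\to\infty$ with $cv_n=T^{o(1)}$, and let $k_n=o(n/cv_n)$. Then:
\begin{enumerate}
\item For each winner, $\min_{\tau^*\le\tau\le\min(\tau^*+k_n,n)}\ADF_\tau/cv_n\pto\infty$. An alarm lasting $k_n$ periods therefore occurs with probability at least $1-r_0-o(1)$ for a given winner, and at least $1-r_0^K-o(1)$ for some winner.
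\item For each winner and each $\eta>0$, with $U=\tau^*/n$ and uniformly in $r\in[U+\eta,1]$,
\[
\ADF_{\lfloor nr\rfloor}=\frac{r(2U-r)}{2U(r-U)}+o_p(1).
\]
\end{enumerate}
\end{corollary}

The last expression is exactly the limit that \citet[Appendix A.5]{SW26} derive after a true bubble ending at the fraction $r_f=U$. The winner thus reproduces both signals on which their dating rests: divergence during the rise, and the same bounded curve afterwards.

\medskip\noindent\textbf{Remark 1.} The market need not be very large. With $N=n$ and $T=\exp\sqrt{v\log n}$ we have $\Gamma_n=2$, and their threshold $\log(n)/10$ is covered. For $v=1$, the critical size $\exp\{(\log T)^2/2\}$ is about $14$ when $T=10$ and about $2{,}100$ when $T=50$. These are first-order figures, and lower-order terms matter at such sizes.

\medskip\noindent\textbf{Remark 2.} Better measurement of volatility does not solve the problem. Given a winner's $(h,X_n)$, consider a second firm with the same volatility and a real drift, $\Delta X_t^\dagger=(X_n/V_n)\sigma_t^2+\sigma_t\varepsilon_t^\dagger$, with fresh shocks. The winner's path has the law of $X^\dagger$ conditioned on $X_n^\dagger=X_n$. Up to any date $t<\tau^*$, its density with respect to the law of $X^\dagger$ is therefore at most $\{V_n/(V_n-V_t)\}^{1/2}\le\sqrt2$. Any monitor that flags the drifting firm before $\tau^*$ with probability tending to one must also flag the winner, even if it observes $\sigma_t$.

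\section{Estimation and Inference after Selection}\label{sec:inference}

We now drop Assumption~\ref{ass:vol}. Let $X_0=0$, let all increments be nonzero almost surely, and put $R=(|\Delta X_1|,\dots,|\Delta X_n|)$. The null hypothesis is that, given $R$, the signs of the increments are independent and fair. The firm is \emph{selected} when $X_n\ge A$, where the unknown cutoff $A\in[-\infty,\infty]$ is independent of the signs given $R$.

Being among the top $K$ is an event of this form, with $A$ the $K$th largest value among the rivals. It suffices that the firm's shocks be i.i.d., symmetric, and independent of its volatility and the rivals' prices taken together. The rivals may be heterogeneous, share the firm's volatility, or have bubbles themselves.

A test $\psi$ based on the firm's path is \emph{selection-valid} at level $\beta$ if $\E(\psi\mid X_n\ge A)\le\beta$ for every such null law and cutoff with $\PP(X_n\ge A)>0$. With independent fair signs $s_t^*$, define the sign-flip $p$-value of the total gain,
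\[
\Pi=\PP\Bigl(\sum_{t=1}^ns_t^*|\Delta X_t|\ge X_n\Bigm|X_1,\dots,X_n\Bigr).
\]

\begin{theorem}\label{thm:price}
The following hold for every $n$ and $\beta\in(0,1)$.
\begin{enumerate}
\item If a statistic $L\ge0$ has $\E(L\mid R)\le1$ under the null, then rejecting when $L\Pi\ge1/\beta$ is selection-valid. If $\mathsf p$ is a $p$-value that is valid given $R$, then rejecting when $\mathsf p\le\beta\Pi$ is selection-valid.
\item Let $Q$ be any law of the path, let $P$ be obtained from it by randomizing the signs, and let $L_Q=dQ/dP$. Every selection-valid test satisfies, for all $M>0$,
\[
\E_Q\psi\le Q\Bigl(L_Q\Pi>\frac{2M}{\{2+\log(1/\Pi)\}^2}\Bigr)+M\beta .
\]
\end{enumerate}
\end{theorem}

Part 1 applies to $L=L_Q$. Up to a squared logarithm, $L_Q\Pi$ is thus all the evidence that survives selection. A run-up counts as evidence of a bubble only to the extent that its pattern is more surprising than its size.

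\subsection{Date-Stamping Exuberance in Selected Stocks}

The bubble model of \citet{SW26} is
\begin{equation}\label{eq:bubble}
\Delta X_t=(\delta_n-1)X_{t-1}\mathbf 1\{\tau_e\le t\le\tau_f\}+\sigma_t\varepsilon_t,\qquad \delta_n=1+\frac c{n^\alpha},
\end{equation}
with $c>0$, $\alpha\in(0,1)$ and i.i.d.\ standard normal $\varepsilon_t$. We take $X_0=0$, $\tau_e=\lfloor nr_e\rfloor$ and $\tau_f=\lfloor nr_f\rfloor$, where $0<r_e<r_f\le1$.

For a window $W$ of consecutive dates containing $k$ negative increments, let
\[
\ell(W)=\int_0^1(2x)^{|W|-k}(2-2x)^k\,dx=\frac{2^{|W|}\,k!\,(|W|-k)!}{(|W|+1)!}.
\]
Let $\widehat L$ be the average of $\ell(W)$ over all windows. We declare a bubble when $\widehat L\Pi\ge1/\beta$. Its dates $n\widehat r_e$ and $n\widehat r_f$ are the endpoints of a window that maximizes $\ell$. Since $\E(\ell(W)\mid R)=1$ under the null, this rule is selection-valid in every sample size.

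\begin{assumption}\label{ass:mom}
The process $(\sigma_t)$ is independent of $(\varepsilon_t)$, and $\max_{t\le n}\E(\sigma_t^2+\sigma_t^{-2})=n^{o(1)}$.
\end{assumption}

This allows any serial dependence in volatility. It covers Assumption~\ref{ass:vol} and the double local-to-unity volatility of \citet{SW25}.

\begin{theorem}\label{thm:dating}
Let Model~\eqref{eq:bubble} and Assumption~\ref{ass:mom} hold. Conditionally on $X_{\tau_e-1}>0$, so that the bubble is upward,
\[
\PP\bigl(\log(\widehat L\Pi)\ge n^\alpha/2\bigr)\to1,\qquad \widehat r_e\pto r_e,\qquad \widehat r_f\pto r_f .
\]
\end{theorem}

These limits persist under further conditioning on any selection event whose probability stays away from zero. With $\beta=1/n$, false discoveries among selected firms vanish uniformly in the size of the market, while the bubbles of Theorem~\ref{thm:dating} are found and dated. Without a restriction on volatility this is impossible.

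\begin{theorem}\label{thm:impossible}
For every $(c,\alpha,r_e,r_f)$ there is a deterministic variance path, equal to $1+o(1)$ outside $[\tau_e,\tau_f]$ and proportional to $\delta_n^t$ inside, such that under Model~\eqref{eq:bubble} every selection-valid test of level $\beta$ has
\[
\E(\psi\mid X_n>0)\le\beta+n^{-1/2}.
\]
\end{theorem}

\noindent\textbf{Remark 3.} The two proofs show where the usable evidence lies. In Theorem~\ref{thm:dating} it comes from the first $O(n^\alpha\log n)$ periods of the bubble, when the price climbs steadily by small steps. In Theorem~\ref{thm:impossible} the variance keeps pace with the drift, and the bubble has almost exactly the law of a selected martingale.

\section{Conclusion}\label{sec:conclusion}

Persistent volatility that is harmless for a stock chosen in advance can make the market's winners look like bubbles. In the lognormal model this happens beyond a sharp threshold, and the false bubble has a predictable size, speed and shape. A rejection for a leading AI stock therefore needs a correction for how the stock was chosen. The sign-flip $p$-value of its gain provides one.

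Our results are theoretical and do not decide whether any particular stock is in a bubble. They assume exogenous volatility and shocks that are independent across firms. Leverage, common return factors and the critical case $\Gamma_n\to1$ remain open.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:profile}}

\emph{Existence.} Let $f$ have median zero and put $M(f)=\int|x|^\gamma f$. With probability $1/2$ an independent copy lies on the other side of zero, so $G(f)\ge M(f)/2$. Relative entropy with respect to the density proportional to $e^{-|x|^\gamma/8}$ is nonnegative, so $S(f)\le M(f)/8+C$. Hence $\FF(f)\ge M(f)/8-C$.

A minimizing sequence with median zero therefore has bounded $M$ and is tight. Along a weakly convergent subsequence, the absolute moments of order $\gamma/2$ converge. Both $G$ and the relative entropy with respect to the density proportional to $e^{-|x|^{\gamma/2}}$ are weakly lower semicontinuous. The limit thus has a density, has median zero, and minimizes $\FF$. Its distribution function is continuous, so the convergence is uniform. The convergence claim now follows from uniqueness.

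\emph{Uniqueness.} A minimizer is positive almost everywhere. Otherwise, mixing in mass $s$ uniformly on a bounded part of its zero set would change $\FF$ by $s\log s+O(s)<0$. Its quantile function $q$ is therefore locally absolutely continuous, and
\[
\FF=\int_{0<x<y<1}\{q(y)-q(x)\}^\gamma\,dx\,dy-\int_0^1\log q'(x)\,dx .
\]
Given two minimizers $q_0,q_1$, define a quantile function by $q'=(q_0'q_1')^{1/2}$. Its entropy is the average of theirs. Writing $\Delta$ for the increment over $(x,y)$, the Cauchy--Schwarz inequality gives
\[
(\Delta q)^\gamma\le(\Delta q_0\,\Delta q_1)^{\gamma/2}\le\tfrac12\{(\Delta q_0)^\gamma+(\Delta q_1)^\gamma\}.
\]
Minimality forces equality almost everywhere. Hence $\Delta q_0=\Delta q_1$, and $q_0-q_1$ is constant.

\emph{The case $\gamma=1$.} Put $g(x)=x(1-x)q'(x)$. Then $G/2=\int g$ and $\int_0^1\log\{x(1-x)\}\,dx=-2$, so $\FF=-1+\int(g-1-\log g)$. The minimum is at $g\equiv1$, which gives $q(x)=\log\{x/(1-x)\}$. \qed

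\subsection{Preliminary facts}

Call an event concerning one firm \emph{negligible} if its probability is $o(1/N)$. With probability tending to one, it occurs for no firm.

\emph{Bridge representation.} Given $h$, the price is a Brownian motion observed at the times $V_t$. We may therefore write
\begin{equation}\label{eq:bridge}
X_n=Z\sqrt{V_n},\qquad \frac{X_t}{X_n}=\frac{V_t}{V_n}+\frac{B^\circ(V_t/V_n)}{Z},
\end{equation}
where $h$, the standard normal $Z$ and the Brownian bridge $B^\circ$ are independent. The ranking of firms does not involve their bridges. A winner's $B^\circ$ is thus still a standard bridge, independent of its $(h,Z)$.

\emph{Variational formula.} For a probability vector $\nu$ on a finite set $J$ of dates, write $\langle\nu,h\rangle=\sum\nu_th_t$, $s_\nu^2=\operatorname{Var}\langle\nu,h\rangle$ and $\Ent\nu=-\sum\nu_t\log\nu_t$. By Jensen's inequality,
\begin{equation}\label{eq:gibbs}
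F_J:=\log\sum_{t\in J}e^{h_t}=\max_\nu\{\langle\nu,h\rangle+\Ent\nu\},\qquad \E F_J\le\log|J|+v/2 .
\end{equation}
The maximum is attained at $\nu^J_t=e^{h_t-F_J}$. We put $F=F_{[1,n]}=\log V_n$.

\emph{Gaussian inequalities.} An $s$-Lipschitz function $Y$ of a standard Gaussian vector satisfies
\begin{equation}\label{eq:conc}
\PP(Y\ge\E Y+x)\le e^{-x^2/(2s^2)},\qquad x\ge0
\end{equation}
\citep[Theorem 5.6]{BLM}. This applies to any finite-valued supremum of affine functions of finitely many $h_t$ whose variances are at most $s^2$. Next, the Sudakov--Fernique inequality states that the expected maximum of a centered Gaussian process increases with the variances of its increments \citep[Theorem 2.2.3]{AT}. Since $\E(h_s-h_t)^2\le C(|s-t|/m)^\gamma$, comparison with fractional Brownian motion gives, for any interval $J$ and $t_0\in J$,
\begin{equation}\label{eq:max}
\E\max_{t\in J}(h_t-h_{t_0})\le C(|J|/m)^{\gamma/2}.
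\end{equation}
We use the identity $e^{-H^2/(2v)}=1/(NT)$ throughout.

\subsection{Proof of Theorem~\ref{thm:main}, part 1}\label{app:sub}

There is $\kappa\in(0,1/2)$ with $H\le(1-2\kappa)\log T$ for large $n$. Put $M=T^{1-\kappa}$ and cover $[1,n]$ by $O(T)$ intervals of length at most $m$. By \eqref{eq:conc} and \eqref{eq:max},
\[
\PP\Bigl(\max_{t\le n}e^{h_t}>M\Bigr)\le CT\exp\{-(H+\kappa\log T-C)^2/(2v)\}=o(1/N).
\]
For fixed $r$, let $Y=\{n^{-1}\sum_{t\le nr}\min(e^{h_t},M)\}^{1/2}$. As a function of $h$ it has squared Lipschitz constant at most $M/(4n)$. The covariance matrix of $h$ has norm at most $Cm$, because $\rho$ is monotone and integrable. Hence
\[
\PP(|Y-\E Y|>x)\le2\exp(-c'x^2T^\kappa).
\]
This is negligible for fixed $x$, since $\log N=O((\log T)^2)$. Also $\operatorname{Var}Y\to0$ and $\E Y^2\to re^{v/2}$. Using a finite grid of $r$ and the monotonicity of $V_t$, we obtain
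\[
\max_{\text{firms}}\ \max_{t\le n}\bigl|V_t/(ne^{v/2})-t/n\bigr|\pto0 .
\]
The argument so far also applies with $N=1$, which proves the claim in Section~\ref{sec:market}.

Each winner's $Z$ is consequently at least $1-o_p(1)$ times the $K$th largest of $N$ standard normals. It diverges, and \eqref{eq:bridge} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:main}, part 2}

There is now $\kappa\in(0,1)$ with $\log T\le(1-\kappa)H$ for large $n$. Put $p=H/v$ and $\zeta=Z^2/(2p)$. For $\xi\in[-1,1]$, let
\begin{equation}\label{eq:event}
\EE_\xi=\{X_n>a_ne^{-\xi/2}\}=\{Z>0,\ F>H-\log\theta-1-\FF_*-\xi-\log\zeta\}.
\end{equation}
We show that many firms reach this level when $\xi>0$, that each does so in one short window, and that only one shape is likely enough within that window.

\medskip\noindent\textbf{Step 1: $N\PP(\EE_\xi)\to\infty$ for every $\xi>0$.}
By truncating the minimizer, choose a compactly supported density $f$ with $\FF(f)<\FF_*+\xi/2$. Let $\nu_t$ be its mass on $(\theta(t-1),\theta t]$. The support of $\nu$ has length $O(1/\theta)=o(m)$, and $\Ent\nu\ge S(f)-\log\theta$ by Jensen's inequality. Since $(m\theta)^\gamma=H$ and $\theta\to0$,
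\[
s_\nu^2=v\bigl[1-\{G(f)+o(1)\}/H\bigr].
\]
The event $\{\langle\nu,h\rangle>H-1-\FF_*-\xi-S(f)\}$ therefore has probability $\bar\Phi(z)$, where for large $n$
\[
\sqrt v\,z=H-1-\FF_*-\xi+\FF(f)+o(1)\le H-1-\xi/2 .
\]
Thus $\bar\Phi(z)\ge(NT)^{-1}e^{p(1+\xi/2)-o(p)}$.

Place $k=\lfloor T/3\rfloor$ translates of $\nu$ inside $[1,n]$, with supports at least $m$ apart. The corresponding Gaussian variables have correlations at most $\rho(1)+o(1)$, and $\rho(1)<1$. By considering their sums, any two of the translated events have joint probability at most $e^{-c'H^2}\bar\Phi(z)$. Since $k\le e^H$, Bonferroni's inequality shows that their union has probability at least $k\bar\Phi(z)/2$.

By \eqref{eq:gibbs}, this union and the independent event $\{Z\ge\sqrt{2p}\}$ together imply $\EE_\xi$. The latter event has probability $e^{-p-o(p)}$. Hence $N\PP(\EE_\xi)\ge e^{p\xi/2-o(p)}\to\infty$. Firms are independent, so with probability tending to one all $K$ winners satisfy $\EE_\xi$.

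\medskip\noindent\textbf{Step 2: the variance is concentrated in one window.}
Fix $w\in(0,1)$ and partition $\mathbb Z$ into blocks of length $\lfloor wm\rfloor$. Let $B^+$ be the union of a block $B$ and its two neighbors. We claim that there is $b>0$ such that, outside a negligible event, $\EE_1$ implies
\begin{equation}\label{eq:local}
Z\le H/\sqrt v\qquad\text{and}\qquad \sum_{t\in[-n,2n]\setminus B^+}e^{h_t}\le e^{-bH}V_n\quad\text{for some block $B$ meeting $[1,n]$.}
\end{equation}
The event $Z>H/\sqrt v$ has probability at most $1/(NT)$. Outside it, \eqref{eq:event} gives
\begin{equation}\label{eq:Flarge}
F\ge\log m+H-C\log H .
\end{equation}

Call a probability vector on $[1,n]$ \emph{spread} if it gives every block mass at most $1/H$. For such $\nu$,
\[
s_\nu^2\le\frac vH\Bigl(3+2\sum_{j\ge1}\rho(jw/2)\Bigr)\le\frac CH .
\]
The maximum in \eqref{eq:gibbs} over spread vectors has mean at most $\E F\le\log m+(1-\kappa)H+v/2$. By \eqref{eq:conc}, it reaches the level in \eqref{eq:Flarge} with probability at most $e^{-c'H^3}$, which is negligible. We may therefore assume that $\nu^{[1,n]}$ is not spread. Some block $B$ meeting $[1,n]$ then has
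\begin{equation}\label{eq:heavy}
F_B\ge\log m+H-C\log H .
\end{equation}

Choose $b>0$ small and $D>2$ large so that
\[
\kappa_1:=1-2b>\rho_1:=\rho(w),\qquad \kappa_2:=\kappa-2b>\rho_2:=\rho(D).
\]
For a given $B$, split $[-n,2n]\setminus B^+$ into the set $J_1$ of dates within distance $Dm$ of $B$ and the remainder $J_2$. By \eqref{eq:gibbs}, $\E F_{J_1}\le\log m+C$ and $\E F_{J_2}\le\log m+(1-\kappa)H+C$.

Suppose that \eqref{eq:heavy} holds and $F_{J_j}\ge\log m+(1-2b)H$. For fixed $s>0$, the variable $F_B+sF_{J_j}$ then exceeds its mean by at least $(1+s\kappa_j-o(1))H$. It is a supremum of affine functions with variances at most $v(1+2s\rho_j+s^2)$. Since $\kappa_j>\rho_j$, we can choose $s$ so small that $(1+s\kappa_j)^2>1+2s\rho_j+s^2$. By \eqref{eq:conc}, the probability is then at most $(NT)^{-1-c'}$. The union over $j$ and the $O(T)$ blocks is negligible. Outside it, the sum in \eqref{eq:local} is at most $2me^{(1-2b)H}$, and \eqref{eq:Flarge} proves the claim.

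\medskip\noindent\textbf{Step 3: a sharp bound within one window.}
For a probability vector $\nu$, let $f_\nu$ be the density equal to $\nu_t/\theta$ on $(\theta(t-1),\theta t]$. Let $\dist(\nu)$ be the uniform distance from its distribution function to the set of translates of $\Lambda_\gamma$. Below, $\omega$ denotes positive quantities that do not depend on $n$ and tend to zero as $w\to0$.

We claim that for each $\eta>0$ there is $d>0$ with the following property. For small $w$ and large $n$, every interval $J$ with $|J|\le3wm$ and every $u\ge-2\log H$ satisfy
\begin{align}
\PP(F_J\ge H-\log\theta+u)&\le(NT)^{-1}e^{-p(u+\FF_*-\omega)},\label{eq:up1}\\
\PP(F_J\ge H-\log\theta+u,\ \dist(\nu^J)>\eta)&\le(NT)^{-1}e^{-p(u+\FF_*+d-\omega)}.\label{eq:up2}
\end{align}

Let $\nu$ be supported on $J$, and write $G=G(f_\nu)$ and $S=S(f_\nu)=\Ent\nu+\log\theta$. Then $S\le\log(3wm\theta)\le C\log H$. Uniformly in $\nu$,
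\[
H\Bigl(1-\frac{s_\nu^2}v\Bigr)\ge(1-\omega)\sum_{s,t}\nu_s\nu_t|\theta(s-t)|^\gamma\ge(1-\omega)G-o(1).
\]
The second inequality uses $(x+\theta)^\gamma\le(1+w)x^\gamma+C_w\theta^\gamma$. Since $(1-x)^{-1/2}\ge1+x/2$ and $H+u-S\ge(1-o(1))H$, it follows that
\begin{equation}\label{eq:ratio}
\frac{\sqrt v\,(H+u-S)}{s_\nu}\ge H+u+\tfrac12(1-\omega)G-S-o(1).
\end{equation}
Let $\tilde f$ be $f_\nu$ dilated by the factor $\lambda=(1-\omega)^{1/\gamma}$. Then
\[
\tfrac12(1-\omega)G-S=\FF(\tilde f)+\log\lambda\ge\FF_*+\log\lambda .
\]
If $\dist(\nu)>\eta$ and $w$ is small, the distribution function of $\tilde f$ is at distance at least $\eta/2$ from every translate of $\Lambda_\gamma$. Lemma~\ref{lem:profile} then gives $\FF(\tilde f)\ge\FF_*+d$, with $d$ depending only on $\eta$ and $\gamma$.

On the event in \eqref{eq:up1}, the vector $\nu=\nu^J$ satisfies $\langle\nu,h\rangle\ge H+u-S$. By \eqref{eq:ratio},
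\[
Y:=\sup_\nu\frac{\langle\nu,h\rangle}{s_\nu}\ge\frac{H+u+\FF_*-\omega}{\sqrt v},
\]
and on the event in \eqref{eq:up2} the numerator increases by $d$. Every $s_\nu^2$ lies in $[v\rho(3w),v]$. Writing $h_t=h_{t_0}+(h_t-h_{t_0})$ and using \eqref{eq:max}, we get
\[
\E Y\le\{\rho(3w)^{-1/2}-1\}+Cw^{\gamma/2}\le\omega .
\]
Both bounds now follow from \eqref{eq:conc} with $s=1$ and the inequality $(H+x)^2\ge H^2+2Hx$.

\medskip\noindent\textbf{Step 4: size and shape.}
Under \eqref{eq:local}, the interval $J=B^+\cap[1,n]$ has $F_J\ge F-o(1)$, and $\nu^J$ differs from $\nu^{[1,n]}$ by $o(1)$ in total variation. Condition on $Z$ and apply Step 3 with $u=-1-\FF_*-\xi-\log\zeta-o(1)$. This value is admissible because $\zeta\le H/2$. Summing over the $O(T)$ blocks gives
\begin{align*}
N\PP(\EE_\xi)&\le Ce^{p(1+\xi+\omega)}\,\E\zeta^p+o(1),\\
N\PP(\EE_\xi,\ \dist(\nu^{[1,n]})>2\eta)&\le Ce^{p(1+\xi+\omega-d)}\,\E\zeta^p+o(1),\\
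N\PP(\EE_\xi,\ \zeta\le e^{-2})&\le Ce^{p(1+\xi+\omega)}e^{-2p}+o(1).
\end{align*}
By Stirling's formula, $\E\zeta^p\sim\sqrt2\,e^{-p}$.

For any $\xi<0$, the first bound tends to zero once $w$ is small. Together with Step 1, this proves $X_n/a_n\pto1$. Next choose $\xi>0$ and $w$ with $\xi+\omega<\min(d,1)$. The other two bounds then tend to zero. By Step 1, each winner has $Z\pto\infty$ and $\dist(\nu^{[1,n]})\pto0$.

The distribution function attached to $\nu^{[1,n]}$ equals $V_t/V_n$ at $\theta t$, and its median is within $\theta$ of $\theta\tau^*$. Since $\Lambda_\gamma$ is continuous and strictly increasing,
\[
\max_{t\le n}\bigl|V_t/V_n-\Lambda_\gamma(\theta(t-\tau^*))\bigr|\pto0 .
\]
The limit of the price path follows from \eqref{eq:bridge}.

\medskip\noindent\textbf{Step 5: the date is uniform.}
Fix $y>0$ and choose $x_n$ with $N\PP(X_n>x_n)=y$. By Step 1, $\{X_n>x_n\}\subset\EE_1$ for large $n$. Let $\pi_n$ be the law of $\tau^*/n$ given $X_n>x_n$. Let $\mathcal G$ be the event that $x_n/\sqrt{V_n}\le H/\sqrt v$ and the second part of \eqref{eq:local} holds. It depends only on $h$. By Step 2, for any interval $I\subset[0,1]$,
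\[
y\,\pi_n(I)=N\,\E\bigl[\bar\Phi(x_n/\sqrt{V_n});\ \mathcal G,\ \tau^*/n\in I\bigr]+o(1).
\]

Suppose that $I$ is closed and $I+s\subset(0,1)$. The process $h'_t=h_{t-\lfloor ns\rfloor}$ has the same law as $h$. On $\mathcal G\cap\{\tau^*/n\in I\}$ we have $\tau^*\in B^+$, and $B^++\lfloor ns\rfloor\subset[1,n]$ for large $n$. By \eqref{eq:local}, the shifted process has total variance $V_n'\ge(1-e^{-bH})V_n$, and its half-variance date lies in $B^++\lfloor ns\rfloor$. The normal hazard rate at $z\ge0$ is at most $z+1$, and $H^2e^{-bH}\to0$. Hence, uniformly on this event,
\[
\bar\Phi(x_n/\sqrt{V_n'})\ge(1-o(1))\,\bar\Phi(x_n/\sqrt{V_n}).
\]
Since $|B^+|=o(n)$, we get $\pi_n(I)\le\pi_n(O)+o(1)$ for every neighborhood $O$ of $I+s$.

Applying this to slightly enlarged intervals shows that every weak limit $\pi$ satisfies $\pi(I)\le\pi(I+s)$. Taking $I$ to be a point shows that $\pi$ has no atoms. Closed subintervals of $(0,1)$ of equal length have equal mass, so $\pi$ is uniform.

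Let $\bar P$ be the survival function of $X_n$. We have shown that $N\PP(N\bar P(X_n)\le y,\ \tau^*/n\in I)$ converges to $y$ times the length of $I$. The $N$ independent points $(N\bar P(X_n),\tau^*/n)$ therefore converge to a Poisson process of unit intensity on $[0,\infty)\times[0,1]$. The winners are the $K$ points with smallest first coordinate, and in the limit their second coordinates are independent and uniform. \qed

\subsection{Proof of Corollary~\ref{cor:adf}}

Put $x_t=X_t/X_n$ and $\bar x_\tau=\tau^{-1}\sum_{t\le\tau}x_{t-1}$. Summation by parts gives
\begin{equation}\label{eq:stat}
\ADF_\tau=\frac{\frac12x_\tau^2-\bar x_\tau x_\tau-\frac12\sum_{t\le\tau}(\Delta x_t)^2}{\tau^{-1}\sum_{t\le\tau}(x_{t-1}-\bar x_\tau)^2}.
\end{equation}
The squared increments of a Brownian bridge over any partition have expected sum at most one. By \eqref{eq:bridge},
\[
\sum_{t\le n}(\Delta x_t)^2\le2\max_{t\le n}\sigma_t^2/V_n+O_p(Z^{-2})=o_p(1)
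\]
in both cases, because the increments of $t/n$ and of $\Lambda_\gamma(\theta(t-\tau^*))$ vanish uniformly.

In case 1, uniformly in $r=\tau/n\ge r_0$, the numerator of \eqref{eq:stat} is $o_p(1)$ and the denominator is $r^2/12+o_p(1)$.

In case 2, $n/\tau^*=O_p(1)$. For dates before the window $B^+$ of \eqref{eq:local} we have $V_t/V_n\le e^{-bH}$, so $x_t^2=O_p(e^{-bH})$ uniformly, by \eqref{eq:bridge}. At most $3m+k_n+1$ other dates precede $\tau^*+k_n$, and $\max_t|x_t|=O_p(1)$. Since $H\ge\log T$, uniformly over $\tau^*\le\tau\le\tau^*+k_n$,
\[
\tau^{-1}\sum_{t\le\tau}x_{t-1}^2=O_p\bigl(T^{-b}+T^{-1}+k_n/n\bigr)=o_p(1/cv_n).
\]
This bounds the denominator and shows that $\bar x_\tau=o_p(1)$. As $x_\tau\ge1/2-o_p(1)$, the numerator is at least $1/8-o_p(1)$. The divergence in part 1 follows, and the alarm probabilities follow from the uniform limit of the dates.

For part 2, $x_t-\mathbf 1\{t>\tau^*\}$ is uniformly $o_p(1)$ outside $o(n)$ dates around $\tau^*$. With $a=(r-U)/r$, the numerator is $1/2-a+o_p(1)$ and the denominator is $a(1-a)+o_p(1)$. Their ratio is the stated expression. \qed

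\subsection{Proof of Theorem~\ref{thm:price}}

\emph{Part 1.} Condition on $(R,A)$, and let $\pi_A$ be the conditional probability of selection. On $\{X_n\ge A\}$ we have $\Pi\le\pi_A$. Selection and rejection together thus imply $L\ge1/(\beta\pi_A)$, or $\mathsf p\le\beta\pi_A$. Either event has conditional probability at most $\beta\pi_A$. Taking expectations proves the claim.

\emph{Part 2.} The function $g(x)=2/[x\{2+\log(1/x)\}^2]$ is decreasing on $(0,1]$ and integrates to one. Since $\Pi$ is a valid $p$-value under $P$, we have $\E_Pg(\Pi)\le1$.

Given $R$, the variable $X_n$ takes finitely many values, and $g(\Pi)/g(2^{-n})$ is a nondecreasing function of $X_n$ with values in $(0,1]$. It therefore equals $P(A\le X_n\mid X_1,\dots,X_n)$ for some admissible cutoff $A$. Selection-validity gives $\E_P\{\psi g(\Pi)\}\le\beta\,\E_Pg(\Pi)\le\beta$. Hence
\[
\E_Q\psi\le Q\{L_Q>Mg(\Pi)\}+M\,\E_P\{\psi g(\Pi)\}\le Q\{L_Q>Mg(\Pi)\}+M\beta ,
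\]
which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:dating}}

Choose $\kappa$ with $\max(0,\alpha-\frac12)<\kappa<\alpha/2$. Then choose $\eta>0$ with
\[
\eta<\kappa-\alpha+\tfrac12,\qquad 2\kappa+7\eta<\alpha,\qquad 2\eta<1-\alpha .
\]
Put $t_1=\tau_e+\lceil\kappa\log n/\log\delta_n\rceil$ and $t_2=t_1+\lceil n^\alpha\rceil$. Both are $\tau_e+o(n)$. Let $Y=X_{\tau_e-1}$. The event $Y>0$ has probability $1/2$, so conditioning on it preserves statements that hold with probability tending to one.

Given the volatility, $Y$ is centered normal with variance $\sum_{t<\tau_e}\sigma_t^2\ge(\tau_e-1)^2/\sum_{t<\tau_e}\sigma_t^{-2}$. By Assumption~\ref{ass:mom}, $n^{1/2-\eta}\le|Y|\le n^{1/2+\eta}$ with probability tending to one. During the bubble,
\[
\delta_n^{-(t-\tau_e+1)}X_t=Y+\sum_{j=\tau_e}^t\delta_n^{-(j-\tau_e+1)}\sigma_j\varepsilon_j .
\]
By the maximal inequality for martingales, the sum is $O_p(n^{\alpha/2+o(1)})$ uniformly in $t$. We may thus assume that $X_t/(\delta_n^{t-\tau_e+1}Y)\in[1/2,2]$ throughout $[\tau_e,\tau_f]$.

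\emph{Lower bound on $\widehat L$.} For $t\in W=(t_1,\tau_f]$, the drift is at least $\mu_t=(c/2)n^{1/2-\alpha+\kappa-\eta}\delta_n^{t-t_1}$. A negative increment requires $|\sigma_t\varepsilon_t|\ge\mu_t$. The expected number of such dates is at most
\[
n^{o(1)}\sum_{t>t_1}\mu_t^{-2}\le n^{\alpha+(2\alpha-1-2\kappa+2\eta)+o(1)}=o(n^\alpha/\log n).
\]
Since $\ell(W)\ge2^{|W|}(n+1)^{-k-1}$ and there are at most $n^2$ windows,
\begin{equation}\label{eq:Lbound}
\log\widehat L\ge(\tau_f-t_1)\log2-o_p(n^\alpha).
\end{equation}

\emph{Lower bound on $\Pi$.} With probability tending to one, the increments outside $(t_2,\tau_f]$ have sum $X_{t_2}+X_n-X_{\tau_f}\le n^{1/2+\kappa+2\eta}$. Also $\PP(|\sigma_t\varepsilon_t|<n^{-\eta})\le n^{-\eta}\E\sigma_t^{-1}\to0$ uniformly in $t$. So we may assume that at least $\tau_e/2$ dates before $\tau_e$ have $|\Delta X_t|\ge n^{-\eta}$. Split them into $q=\lceil n^{2\kappa+7\eta}\rceil$ groups, each of size at least $c'n/q$.

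A sum with fair random signs is symmetric and has kurtosis at most $3$. By the Paley--Zygmund inequality, it exceeds half its standard deviation with probability at least $3/32$. If this happens in every group, the groups contribute at least $c'n^{-\eta}\sqrt{nq}>n^{1/2+\kappa+2\eta}$.

The randomized total is then at least $X_n$, provided that the signs on $(t_2,\tau_f]$ equal the observed ones and the remaining dates contribute a nonnegative amount. These events are independent given the data, so
\[
\Pi\ge\tfrac12\,(3/32)^q\,2^{-(\tau_f-t_2)} .
\]
As $q=o(n^\alpha)$, this and \eqref{eq:Lbound} give $\log(\widehat L\Pi)\ge n^\alpha\log2-o_p(n^\alpha)$.

\emph{Dates.} Outside the bubble the signs are those of $\varepsilon_t$. Inside it, all but $o_p(n)$ are positive. Thus $n^{-1}\sum_{t\le nr}\operatorname{sign}(\Delta X_t)$ converges uniformly to the length of $[0,r]\cap[r_e,r_f]$. Let
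\[
\Psi(x)=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}.
\]
By Stirling's formula, $\log\ell(W)=|W|\Psi(1-2k/|W|)+O(\log n)$. Uniformly over windows $W=(nr,nr']$, it follows that
\[
n^{-1}\log\ell(W)=(r'-r)\,\Psi\{z/(r'-r)\}+o_p(1),
\]
where $z$ is the length of $[r,r']\cap[r_e,r_f]$. Strict convexity gives $\Psi(x)\le x\log2$ on $[0,1]$, with equality only at $0$ and $1$. The limit is continuous on $\{r\le r'\}$ and is therefore uniquely maximized at $(r_e,r_f)$. This proves consistency. \qed

\subsection{Proof of Theorem~\ref{thm:impossible}}

We use the classical filtering form of a random walk with an unknown Gaussian drift. Let $D_0=n^2$. Put $D_t=\delta_nD_{t-1}$ for $t\in[\tau_e,\tau_f]$, and $D_t=D_{t-1}+1$ otherwise. Define
\[
s_t^2=D_t-D_{t-1},\qquad d_t=D_t/D_{t-1},\qquad \sigma_t^2=d_ts_t^2 .
\]
This variance path has the stated form. Let $Q$ be the resulting law of Model~\eqref{eq:bubble}. Let $Q'$ be the law of $X_t=d_tX_{t-1}+\sigma_t\varepsilon_t$, and let $P$ be the null law with independent $\mathcal N(0,s_t^2)$ increments. The identity
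\[
\frac{(x-y)^2}{s_t^2}-\frac{(x-d_ty)^2}{d_ts_t^2}=\frac{x^2}{D_t}-\frac{y^2}{D_{t-1}}
\]
makes the log-likelihood ratio telescope. For the path up to any date $t$,
\begin{equation}\label{eq:tilt}
\frac{dQ'}{dP}=\Bigl(\frac{D_0}{D_t}\Bigr)^{1/2}\exp\Bigl(\frac{X_t^2}{2D_t}\Bigr).
\end{equation}
The density of $Q'(\cdot\mid X_n>0)$ with respect to $P$ is thus a nondecreasing function of $X_n$. This law is a mixture of the selected nulls $P(\cdot\mid X_n\ge a)$, so $\E_{Q'}(\psi\mid X_n>0)\le\beta$.

By \eqref{eq:tilt}, $\E_{Q'}X_t^2=(D_t-D_0)D_t/D_0\le D_t^2/D_0$. The transitions of $Q'$ and $Q$ differ only outside the bubble, where their means differ by $X_{t-1}/D_{t-1}$ and $\sigma_t^2\ge1$. The relative entropy of $Q'$ with respect to $Q$ is therefore at most $n/(2D_0)=1/(2n)$. By Pinsker's inequality, their total variation distance is at most $1/(2\sqrt n)$. The event $X_n>0$ has probability $1/2$ under both laws, and the bound follows. \qed

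\end{document}
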